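# Second-order cone approximation of robust convex quadratic constraints and the Dvoretzky dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how well second-order cone programs (SOCPs) can approximate the robust counterpart of a convex quadratic constraint $\|Vx\|^2+2q^Tx+\gamma\le0$. The data $(V,q,\gamma)$ depend affinely on a perturbation in a centrally symmetric, second-order cone representable set, and accuracy is measured by the tightness factor, in the worst case over all affine parametrizations. The answer depends on one number $d$: the largest dimension, not exceeding the number of rows of $V$, in which a linear image of the set is within a factor two of a ball. Every safe approximation with $N$ cones, of any dimensions, has tightness factor $\Omega(\sqrt{d/\log N})$. We construct one of polynomial size with tightness factor $O(\sqrt d)$. We also construct one with tightness factor $1+\varepsilon$ and $\exp(O(\varepsilon^{-2}d\log^2(s/\varepsilon)))$ cones, where $s$ is the size of the description of the set. Thus, for sets with descriptions of polynomial size, a high-dimensional ellipsoidal image is the only obstruction to accurate SOCP approximations of quasi-polynomial size.

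## 1. Problem formulation

Consider the convex quadratically constrained program (QCP)

$$
\begin{array}{ll}\text{minimize}& c^Tx\\ \text{subject to}& \|V_ix\|^2+2q_i^Tx+\gamma_i\le 0,\quad i=1,\dots,p.\end{array}\tag{1}
$$

In its robust counterpart, each constraint must hold for all parameter values in an uncertainty set. The constraints can be treated separately, so we drop the index $i$. Following Ben-Tal and Nemirovski [5], we let

$$
(V,q,\gamma)=(V_0,q_0,\gamma_0)+\sum_{j=1}^k u_j(V_j,q_j,\gamma_j),\qquad u\in\mathcal U,\tag{2}
$$

where $V$ has $m$ rows. Throughout, $\mathcal U\subset\mathbf R^k$ is compact and convex, has nonempty interior, and satisfies $\mathcal U=-\mathcal U$. Set

$$
A=[V_1x,\dots,V_kx],\quad b=V_0x,\quad f_j=-2q_j^Tx-\gamma_j,\quad t=-2q_0^Tx-\gamma_0 .
$$

Then $x$ is robust feasible if and only if $D=(A,b,f,t)$, which is affine in $x$, belongs to

$$
\mathcal R(\mathcal U)=\{(A,b,f,t):\ \|b+Au\|^2\le t+f^Tu\ \text{ for all }u\in\mathcal U\}.\tag{3}
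$$

For an ellipsoid, (3) is a semidefinite constraint, and for a box it is NP-hard to check [5]. Intersections of ellipsoids admit good semidefinite approximations [7]. Goldfarb and Iyengar [20] asked which uncertainty sets keep the robust problem an SOCP. They found three classes, each tied to a particular way in which the perturbation enters the constraint. Later work gave SOCP approximations for norm-bounded sets [9] and for polyhedra [30].

In the other direction, the $3\times3$ semidefinite cone has no exact second-order cone representation [17]. Certain spectrahedra, including the set of density matrices, have no compact approximations by linear inequalities or small semidefinite blocks [12, 18, 27]. These lower bounds concern particular sets. They do not say what can be achieved for a given $\mathcal U$.

We study this question for all $\mathcal U$ at once. A set is *represented with $N$ cones* if it is a projection of the solution set of linear equations and $N$ second-order cone (SOC) constraints. The cones may have any dimensions, and a linear inequality counts as a cone of dimension one. Such a set $\mathcal P$ is a *safe approximation* with *tightness factor* $\alpha\ge1$ if

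$$
\mathcal R(\alpha\,\mathcal U)\subseteq\mathcal P\subseteq\mathcal R(\mathcal U).\tag{4}
$$

This is the usual measure of conservativeness [4]. Every accepted decision is robust, and every rejected decision fails once the uncertainty set is inflated by $\alpha$.

The *Dvoretzky dimension* $d=d_m(\mathcal U)$ is the largest $j\le m$ for which there are a linear map $T:\mathbf R^k\to\mathbf R^j$ and a centered Euclidean ball $\mathcal B\subset\mathbf R^j$ with $\mathcal B\subseteq T\mathcal U\subseteq2\mathcal B$. We write $C$ for positive absolute constants, which may change from line to line.

**Theorem 1.** *Let $d=d_m(\mathcal U)$.*

*(a) Every safe approximation with $N\ge1$ cones has tightness factor*

$$\alpha\ \ge\ \frac1C\sqrt{\frac d{\log(N+1)}}.$$

*(b) Suppose $\mathcal U$ is a linear image of a polytope with $n$ facets. Then there is a safe approximation with $16mkn$ three-dimensional cones and $\alpha\le C\sqrt d$. For every integer $r\ge1$ there is also one with $n^r$ cones of dimension $m+2$ and*

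$$\alpha\ \le\ 1+C\sqrt{\frac{d\log n}{r}}.$$

*(c) Suppose $\mathcal U$ is represented with cones of total dimension $s$, and let $0<\varepsilon\le1$. Then the conclusions of (b) hold for some $n\le Cs\log(2s/\varepsilon)$, with the tightness factors multiplied by $1+\varepsilon$.*

Hence, for every SOC representable $\mathcal U$, the best tightness factor of a polynomial-size SOCP is $\sqrt d$, up to the square root of a logarithm. Taking $r$ of order $\varepsilon^{-2}d\log n$ gives the price of high accuracy.

**Corollary 1.** *Let $\mathcal U$ be represented with cones of total dimension $s$, and let $0<\varepsilon\le1$. The least number $N_\varepsilon$ of cones in a safe approximation with tightness factor $1+\varepsilon$ satisfies*

$$
d/C\ \le\ \log(N_\varepsilon+1)\ \le\ C\varepsilon^{-2}d\log^2(2s/\varepsilon).
$$

For a family of sets with $m$ and $s$ polynomial in $k$, the following are therefore equivalent:

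- $d$ is polylogarithmic in $k$;
- SOCPs of quasi-polynomial size achieve some polylogarithmic tightness factor;
- SOCPs of quasi-polynomial size achieve every fixed tightness factor above one.

The lower bound does not come from requiring one formulation to serve all parametrizations. The set $\mathcal R(\mathcal U)$ is itself the robust feasible set of an instance of (2), with $x=D$. Special parametrizations, such as those in [20], can of course do better.

Section 2 constructs the approximations and proves parts (b) and (c). Section 3 proves part (a). Section 4 evaluates the bounds for common uncertainty sets, and Section 5 concludes.

## 2. Safe approximations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let

$$
h(y)=\max_{u\in\mathcal U}y^Tu,\qquad \|A\|_{\mathcal U}=\max_{u\in\mathcal U}\|Au\|.
$$

The rotated cone $\mathcal K_j=\{(\pi,w,\sigma):\pi,\sigma\ge0,\ w\in\mathbf R^j,\ \|w\|^2\le\pi\sigma\}$ is linearly isomorphic to the second-order cone of dimension $j+2$.

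### 2.1. Gaussian width and tightness

Let $g\sim\mathcal N(0,I_m)$, and let $\kappa=\kappa(\mathcal U)\ge1$ be the least number such that

$$
\mathbf E\,h(A^Tg)^2\le\kappa^2\|A\|_{\mathcal U}^2\qquad\text{for all }A\in\mathbf R^{m\times k}.\tag{5}
$$

We use Milman's form of Dvoretzky's theorem [22], [28, Section 11.3]. Let $W$ be a symmetric compact convex subset of the unit ball, and let $\omega=\mathbf E\max_{w\in W}g^Tw$ be its Gaussian width. Then, for every integer $1\le j\le\omega^2/C$, some linear image of $W$ in $\mathbf R^j$ lies between a ball and its double.

**Lemma 1.** $\kappa^2\le Cd$.

*Proof.* Let $\|A\|_{\mathcal U}=1$. Milman's theorem for $W=A\mathcal U$ gives $(\mathbf Eh(A^Tg))^2\le C(d+1)$. The function $g\mapsto h(A^Tg)$ is 1-Lipschitz, so its variance is at most one. □

Given $D$, define

$$
\ell=f-2A^Tb,\qquad \psi(\rho)=\max_{u\in\rho\,\mathcal U}\{\|Au\|^2-\ell^Tu\}.
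$$

Then $D\in\mathcal R(\rho\,\mathcal U)$ if and only if $\psi(\rho)\le t-\|b\|^2$. The next lemma converts an error that is quadratic in $A$ into a tightness factor.

**Lemma 2.** *Suppose $\mathcal P\subseteq\mathcal R(\mathcal U)$ contains every $D$ with*

$$\psi(1)+\eta\|A\|_{\mathcal U}^2\le t-\|b\|^2.\tag{6}$$

*Then (4) holds for every $\alpha\ge1$ with $\alpha(\alpha-1)\ge\eta$.*

*Proof.* The function $\psi$ is convex and $\psi(0)=0$, so $\psi(1)\le\psi(\alpha)/\alpha$. Since $\mathcal U$ is symmetric, $\psi(\alpha)\ge\alpha^2\|A\|_{\mathcal U}^2$. Hence

$$\psi(\alpha)-\psi(1)\ge(1-1/\alpha)\psi(\alpha)\ge\alpha(\alpha-1)\|A\|_{\mathcal U}^2,$$

and every $D\in\mathcal R(\alpha\,\mathcal U)$ satisfies (6). □

### 2.2. Polytopic uncertainty sets

Let $\mathcal U$ be a linear image of a polytope with $n$ facets. Using the slacks of the facets as coordinates, we identify this polytope with the intersection $\Lambda$ of $\mathbf R^n_+$ and an affine subspace. If $\lambda^\circ$ maximizes $\sum_j\log\lambda_j$ on $\Lambda$, then $\sum_j\lambda_j/\lambda_j^\circ=n$ on $\Lambda$. After rescaling the coordinates we therefore have

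$$
\mathcal U=Y\Lambda,\qquad \mathbf 1^T\lambda=1\ \text{ on }\Lambda,\qquad \mathbf 1/n\in\Lambda,\tag{7}
$$

for some matrix $Y$. We abbreviate $u=Y\lambda$. By linear programming duality, an affine function that is nonnegative on $\Lambda$ agrees on $\Lambda$ with $\mu^T\lambda$ for some $\mu\ge0$. We call $\mu$ a *multiplier* of that function.

The first formulation splits the quadratic term along a tight frame.

**Lemma 3.** *There are $R=16mk$ vectors $v_i\in\mathbf R^m$ such that $\sum_iv_iv_i^T=I$ and*

$$\sum_i h(A^Tv_i)^2\le64\kappa^2\|A\|_{\mathcal U}^2\qquad\text{for all }A.$$

*Proof.* Let $\Gamma$ be an $R\times m$ standard Gaussian matrix with rows $g_i^T$, and let $\Phi(A)=(\sum_ih(A^Tg_i)^2)^{1/2}$. This is a seminorm in $A$.

For fixed $A$ with $\|A\|_{\mathcal U}=1$, it is a 1-Lipschitz function of $\Gamma$ with mean at most $\kappa\sqrt R$. So it exceeds $2\kappa\sqrt R$ with probability at most $e^{-R/2}$. The unit sphere of $\|\cdot\|_{\mathcal U}$ has a $1/2$-net of at most $5^{mk}$ points. Hence, except with probability $(5e^{-8})^{mk}$,

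$$\Phi(A)\le4\kappa\sqrt R\,\|A\|_{\mathcal U}\qquad\text{for all }A.$$

The least singular value of $\Gamma$ is at least $\sqrt R/2$, except with probability $e^{-R/32}\le e^{-1/2}$ [15, Theorem II.13].

Fix $\Gamma$ with both properties, and put $M=(\Gamma^T\Gamma)^{-1/2}$ and $v_i=Mg_i$. Then $\sum_iv_iv_i^T=I$. Moreover, $\sum_ih(A^Tv_i)^2=\Phi(MA)^2$ and $\|MA\|_{\mathcal U}\le2\|A\|_{\mathcal U}/\sqrt R$. □

Consider the following system in the variables $(\pi_{ij},w_{ij},\sigma_{ij})\in\mathcal K_1$, $i\le R$, $j\le n$:

$$
\begin{aligned}
\textstyle\sum_j\pi_{ij}\lambda_j&=1, && i=1,\dots,R,\\
\textstyle\sum_jw_{ij}\lambda_j&=v_i^T(b+Au), && i=1,\dots,R,\\
\textstyle\sum_{i,j}\sigma_{ij}\lambda_j&=t+f^Tu.
\end{aligned}\tag{8}
$$

The equations are required for all $\lambda\in\Lambda$. They amount to finitely many linear equations in $D$ and the new variables.

**Lemma 4.** *System (8) is a safe approximation with tightness factor $1+8\kappa$.*

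*Proof.* Since $\mathcal K_1$ is a convex cone, (8) implies $(v_i^T(b+Au))^2\le\sum_j\sigma_{ij}\lambda_j$. Summing over $i$ shows that the system is safe.

Now suppose (6) holds with $\eta=64\kappa^2$. Put $\beta_i=v_i^Tb$ and $h_i=h(A^Tv_i)$. Let $\mu_i^\pm$ be multipliers of the functions $\frac12(1\pm v_i^TAu/h_i)$, where the ratio is read as zero if $h_i=0$. Set

$$
(\pi_{ij},w_{ij},\sigma_{ij})=\sum_\pm\mu^\pm_{ij}\,\big(1,\ \beta_i\pm h_i,\ (\beta_i\pm h_i)^2\big)\in\mathcal K_1 .
$$

The first two lines of (8) hold, and

$$\sum_{i,j}\sigma_{ij}\lambda_j=\|b\|^2+2b^TAu+\sum_ih_i^2.$$

The amount missing in the last line of (8) is $t-\|b\|^2+\ell^Tu-\sum_ih_i^2$. It is nonnegative on $\Lambda$ by (6), Lemma 3 and the inequality $-\ell^Tu\le\psi(1)$. Adding its multiplier to $(\sigma_{1j})_j$ gives a solution of (8). Lemma 2 completes the proof. □

### 2.3. A hierarchy of formulations

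For a sequence $J=(j_1,\dots,j_r)\in\{1,\dots,n\}^r$, write $\lambda^J=\lambda_{j_1}\cdots\lambda_{j_r}$. The second formulation has variables $(\pi_J,w_J,\sigma_J)\in\mathcal K_m$ and requires

$$
\sum_J\lambda^J(\pi_J,w_J,\sigma_J)=(1,\ b+Au,\ t+f^Tu)\qquad\text{for all }\lambda\in\Lambda.\tag{9}
$$

This polynomial identity is again a finite system of linear equations. It is safe because its left side belongs to $\mathcal K_m$.

*Remark 1.* For $r=1$, (9) is essentially the linear decision rule approximation of Zhen, de Ruiter, Roos and den Hertog [30]. For larger $r$ it is the Sherali–Adams construction [26] with coefficients in a cone. The convergence of such hierarchies for general cones is studied in [2]. What we add is a rate that depends on $\mathcal U$ through $d$, and a lower bound showing that no other SOCP is much better.

The analysis rests on a bounded, unbiased estimator of $Au$. The truncation in its proof is the one familiar from estimates of the $K$-convexity constant of a lattice [23].

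**Lemma 5.** *For every $A$ there are numbers $\pi_j>0$ and vectors $y_j\in\mathbf R^m$ such that, for all $\lambda\in\Lambda$,*

$$
\sum_j\pi_j\lambda_j=1,\qquad\sum_j\pi_j\lambda_jy_j=Au,\qquad \max_j\|y_j\|\le L\le C\kappa\sqrt{\log n}\,\|A\|_{\mathcal U}.
$$

*Proof.* Assume $A\neq0$, and put $H=\kappa\|A\|_{\mathcal U}$. For each $g$, let $\mu(g)$ be the multiplier of least norm of the function $h(A^Tg)-g^TAu$. Evaluating at $\lambda=\mathbf 1/n$ gives $0\le\mu_j(g)\le2n\,h(A^Tg)$.

Define $w_j=-\mathbf E[\mu_j(g)g]$. Since $h$ is even,

$$
\sum_j\lambda_jw_j=Au,\qquad\sum_j\lambda_j\mathbf E\mu_j(g)=\mathbf Eh(A^Tg)\le H .
$$

Let $\tau=\sqrt{8\log4n}$, and let $e$ be a unit vector. Split the expectation according to whether $|e^Tg|\le\tau$. By (5) and Hölder's inequality,

$$
|e^Tw_j|\le\tau\,\mathbf E\mu_j+2nH\big(\mathbf E(e^Tg)^4\big)^{1/4}\,\mathbf P(|e^Tg|>\tau)^{1/4}\le\tau\,\mathbf E\mu_j+H .
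$$

Take $L=\tau\,\mathbf Eh(A^Tg)+H$, $\pi_j=(\tau\,\mathbf E\mu_j+H)/L$ and $y_j=w_j/\pi_j$. □

**Lemma 6.** *System (9) has tightness factor at most $1+C\kappa\sqrt{(\log n)/r}$.*

*Proof.* Choose $\theta=C\kappa\sqrt{(\log n)/r}$ so that $L/\sqrt r\le\theta\|A\|_{\mathcal U}$ in Lemma 5. Suppose (6) holds with $\eta=2\theta+\theta^2$. We show that (9) is solvable. Lemma 2 then applies with $\alpha=1+2\theta$.

Let $\pi_J=\pi_{j_1}\cdots\pi_{j_r}$ and $\bar y_J=(y_{j_1}+\dots+y_{j_r})/r$. The vectors

$$\pi_J\,(1,\ b+\bar y_J,\ \|b+\bar y_J\|^2)\in\mathcal K_m$$

satisfy the first two components of (9). The amount missing in the third is

$$
t-\|b\|^2+\ell^Tu-\sum_J\pi_J\lambda^J\|\bar y_J\|^2.\tag{10}
$$

It suffices to express (10), on $\Lambda$, as a polynomial of degree at most $r$ with nonnegative coefficients. Such a polynomial can be made homogeneous with powers of $\mathbf 1^T\lambda$, and its coefficients can then be added to the $\sigma_J$.

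Define $F(J)=\|\bar y_J\|^2$ for sequences of length $r$. For a shorter sequence $I$, define

$$
F(I)=\max_{\lambda\in\Lambda}\Big\{\sum_j\pi_j\lambda_jF(I,j)-\frac1r\ell^TY\lambda\Big\}.\tag{11}
$$

Let $\mu(I)$ be a multiplier of $F(I)$ minus the expression in braces. Multiply the resulting identities by $\pi_I\lambda^I$ and add them. The sum telescopes to

$$
F(\emptyset)+\ell^Tu-\sum_J\pi_J\lambda^J\|\bar y_J\|^2=\sum_{|I|<r}\pi_I\lambda^I\,\mu(I)^T\lambda .
$$

It remains to show that $F(\emptyset)\le t-\|b\|^2$.

Generate $J$ one index at a time. At step $i$, let $\lambda^{(i)}$ attain the maximum in (11) for the sequence drawn so far, and draw $j$ with probability $\pi_j\lambda_j^{(i)}$. Put $\bar u=\frac1r\sum_iY\lambda^{(i)}\in\mathcal U$. Then

$$F(\emptyset)=\mathbf E\big[\|\bar y_J\|^2-\ell^T\bar u\big].$$

By Lemma 5, $\bar y_J-A\bar u$ is an average of $r$ martingale differences, each with second moment at most $L^2$. Hence $\mathbf E\|\bar y_J-A\bar u\|^2\le L^2/r$, and

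$$
F(\emptyset)\le\psi(1)+\frac{2L}{\sqrt r}\|A\|_{\mathcal U}+\frac{L^2}r\le\psi(1)+\eta\|A\|_{\mathcal U}^2\le t-\|b\|^2 .\qquad\square
$$

Lemmas 1, 4 and 6 prove Theorem 1(b). The sequential conditioning in the last proof is similar in spirit to de Finetti arguments such as those in [11].

### 2.4. Conic representable uncertainty sets

We need the factorization theorem of Yannakakis [29] and Gouveia, Parrilo and Thomas [21], in the following form.

**Lemma 7.** *Let a nonempty set $\mathcal P$ be represented with $N$ cones. Then there are second-order cones $K_1,\dots,K_N$, of no larger dimensions, and $K_0=\mathbf R_+$, such that*

$$l(D)=\sum_{i=0}^N\phi_i(l)^T\chi_i(D)$$

*for every $D\in\mathcal P$ and every affine function $l$ that is nonnegative on $\mathcal P$. Here $\phi_i$ and $\chi_i$ are semialgebraic maps with values in $K_i$.*

*Proof.* Replace each cone by its smallest face containing the values taken at feasible points. This face is the whole cone, a ray or zero. The resulting system is strictly feasible relative to these faces. Let $\chi_i(D)$ be the $i$-th cone variable at a feasible lift of $D$, and let $\chi_0=1$. Conic duality provides the $\phi_i(l)$. All choices can be made semialgebraically [16]. □

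The next lemma combines the polyhedral approximation of [6] with a rescaling of the kind used in [13].

**Lemma 8.** *Let $\mathcal U$ be represented with cones of total dimension $s$, and let $0<\varepsilon\le1$. Then there is a symmetric $\mathcal U'$ with $\mathcal U\subseteq\mathcal U'\subseteq(1+\varepsilon)\mathcal U$ that is a linear image of a polytope with at most $Cs\log(2s/\varepsilon)$ facets.*

*Proof.* Split the cones into at most $s$ cones of dimension one or three [1], and regard these as semidefinite cones of order one or two. By Lemma 7,

$$
1-x^Tu=\sum_{i=0}^s\mathbf{Tr}\big(F_i(x)G_i(u)\big)\qquad\text{whenever }h(x)\le1,\ u\in\mathcal U,\tag{12}
$$

with $F_i(x),G_i(u)\succeq0$ of order at most two. Each term lies in $[0,2]$.

After restricting to subspaces, we may assume that each of the families $F_i(\cdot)$ and $G_i(\cdot)$ has a positive definite average. Both families are then bounded. Apply a congruence that maps an element of largest determinant in the closed convex hull of the $F_i(x)$ to the identity. Optimality of this element gives $\mathbf{Tr}F_i(x)\le2$, and (12) gives $\mathbf{Tr}\,G_i(u)\le2$.

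By [6], there is a polyhedral cone $\Pi$, with a lift having $O(\log(1/\delta))$ inequalities, that contains the semidefinite cone of order two and whose elements satisfy $G\succeq-\delta(\mathbf{Tr}\,G)I$. For blocks of order one, take $\Pi=\mathbf R_+$. Let $\mathcal U''$ consist of all $u$ for which some matrices $G_i\in\Pi$ with $\mathbf{Tr}\,G_i\le2$ satisfy the linear equations (12).

Then $\mathcal U\subseteq\mathcal U''$. For $u\in\mathcal U''$ and $h(x)\le1$, we have $1-x^Tu\ge-4(s+1)\delta$. Take $\delta=\varepsilon/(4s+4)$ and $\mathcal U'=\mathcal U''\cap(-\mathcal U'')$. The lift of the polytope $\mathcal U'$ can be taken bounded without adding inequalities [29]. □

We have $\kappa(\mathcal U')\le2\kappa(\mathcal U)$. Also, a safe approximation for $\mathcal U'$ with tightness factor $\alpha$ is one for $\mathcal U$ with tightness factor $(1+\varepsilon)\alpha$. Applying Lemmas 4 and 6 to $\mathcal U'$, and Lemma 1 to $\mathcal U$, proves Theorem 1(c).

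## 3. A lower bound for all formulations

Since $\alpha\ge1$, Theorem 1(a) is trivial for $d=1$. Assume $d\ge2$ and put $\nu=d-1$. In this section $\xi$ ranges over $\{\pm1\}^\nu$ and $G$ ranges over $\{\pm1\}^{\nu\times\nu}$.

### 3.1. Local structure of a safe approximation

When $A=0$ and $f=0$, both outer sets in (4) reduce to the nominal constraint $\|b\|^2\le t$. Every safe approximation must therefore reproduce this paraboloid exactly. We expand the approximation at a generic point of the paraboloid. Expansions at generic points were used by Scheiderer [25] to rule out exact semidefinite representations.

**Lemma 9.** *Suppose there is a safe approximation with $N$ cones and tightness factor $\alpha$. Then there are matrices $L_i$, functions $p_i(\xi)\ge0$ and $q_i(G)\ge0$, and vectors $w_i(G)$, $i=0,\dots,N$, such that for all $\xi$ and $G$,*

$$\sum_ip_i(\xi)q_i(G)\,L_i^TL_i=I_\nu,\tag{13}$$

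$$\sum_ip_i(\xi)q_i(G)\,L_i^Tw_i(G)=G\xi,\tag{14}$$

$$\sum_ip_i(\xi)q_i(G)\,\|w_i(G)\|^2\le\tau_G:=8\alpha^2\nu\|G\|^2 .\tag{15}$$

*Proof.* By the definition of $d$, there is a linear map $T$ with $\mathcal B\subseteq T\mathcal U\subseteq2\mathcal B$, where $\mathcal B\subset\mathbf R^\nu$ is the ball of radius $\sqrt\nu$. Choose $u_\xi\in\mathcal U$ with $Tu_\xi=\xi$. We use $\nu+1\le m$ rows of $A$ and $b$, and set the others to zero.

For $y\in\mathbf R^\nu$ with $\|y\|<1$ and for $\varepsilon>0$, consider the data

$$
A=\varepsilon\begin{bmatrix}-y^TG\\ G\end{bmatrix}T,\qquad b=\begin{bmatrix}1\\y\end{bmatrix},\qquad f=0,\qquad t=\|b\|^2+\varepsilon^2\tau_G .
$$

Here $A^Tb=0$, and $\|Au\|^2\le\varepsilon^2\tau_G$ for $u\in\alpha\,\mathcal U$. So this point belongs to $\mathcal R(\alpha\,\mathcal U)\subseteq\mathcal P$.

For $z\in\mathbf R^\nu$ and $\bar z=(1,z)$, the affine function

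$$t+f^Tu_\xi-2\bar z^T(b+Au_\xi)+\|\bar z\|^2$$

is nonnegative on $\mathcal R(\mathcal U)\supseteq\mathcal P$. At the point above, its value is

$$\|z-y\|^2-2\varepsilon(z-y)^TG\xi+\varepsilon^2\tau_G.$$

We factor this expression by Lemma 7. Two elements of a second-order cone can be written as $p(1,a)$ and $2q(1,-e)$, with $p,q\ge0$ and $\|a\|,\|e\|\le1$. Their inner product is $pq\|\tilde a-\tilde e\|^2$, where

$$\tilde a=\big(a,\sqrt{1-\|a\|^2},0\big),\qquad \tilde e=\big(e,0,\sqrt{1-\|e\|^2}\big).$$

We obtain

$$
\|z-y\|^2-2\varepsilon(z-y)^TG\xi+\varepsilon^2\tau_G=\sum_{i=0}^Np_i(\xi,z)\,q_i(G,y,\varepsilon)\,\|a_i(\xi,z)-e_i(G,y,\varepsilon)\|^2,\tag{16}
$$

where $p_i,q_i\ge0$, the $a_i$ and $e_i$ are unit vectors, and all these functions are semialgebraic.

A semialgebraic function of one variable has one-sided limits, possibly infinite. Let $q_i^0(G,y)\in[0,\infty]$ and $e_i^0(G,y)$ be the limits as $\varepsilon\downarrow0$. There are finitely many triples $(i,\xi,G)$. By cell decomposition [16], there is thus an open ball $\Omega$ inside the unit ball on which:

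- all $p_i(\xi,\cdot)$ and $a_i(\xi,\cdot)$ are continuously differentiable;
- each $p_i(\xi,\cdot)$ and each $q_i^0(G,\cdot)$ is either everywhere positive or identically zero.

Setting $z=y$ in (16) gives

$$
p_i(\xi,y)\,q_i(G,y,\varepsilon)\,\|a_i(\xi,y)-e_i(G,y,\varepsilon)\|^2\le\varepsilon^2\tau_G.\tag{17}
$$

If $p_i(\xi,\cdot)$ and $q_i^0(G,\cdot)$ are positive on $\Omega$, it follows that $a_i(\xi,\cdot)=e_i^0(G,\cdot)$ on $\Omega$. Consequently, if some $q_i^0(G,\cdot)$ is positive, then the maps $a_i(\xi,\cdot)$ with $p_i(\xi,\cdot)>0$ all coincide on $\Omega$.

Fix $y\in\Omega$, and let $L_i$ be the derivative at $y$ of this common map. If there is no such map, put $L_i=0$. The matrix $L_i$ depends on neither $\xi$ nor $G$.

Now substitute $z=y+\varepsilon\zeta$ in (16), divide by $\varepsilon^2$, and let $\varepsilon\downarrow0$. Terms with $p_i(\xi,y)=0$ vanish for small $\varepsilon$. For the other terms, put

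$$w(\varepsilon)=\big(e_i(G,y,\varepsilon)-a_i(\xi,y)\big)/\varepsilon.$$

By (17), $q_i(G,y,\varepsilon)\|w(\varepsilon)\|^2$ is bounded, and so it converges. There are three cases.

1. Suppose $q_i^0(G,y)=0$. The difference quotients of $a_i(\xi,\cdot)$ are bounded, so the term tends to a nonnegative number independent of $\zeta$.
2. Suppose $q_i^0(G,y)=\infty$. For fixed $z\in\Omega$, the left side of (16) stays bounded, which forces $a_i(\xi,z)=e_i^0(G,y)$. Thus $a_i(\xi,\cdot)$ is constant on $\Omega$, and the term again tends to a nonnegative number independent of $\zeta$.
3. Suppose $0<q_i^0(G,y)<\infty$. Then $w(\varepsilon)$ converges to a vector $w_i(G)$. This vector is independent of $\xi$, because $a_i(\xi,y)$ is. The term tends to $p_i(\xi,y)q_i^0(G,y)\|L_i\zeta-w_i(G)\|^2$.

Put $p_i(\xi)=p_i(\xi,y)$. Put $q_i(G)=q_i^0(G,y)$ if this number is finite, and $q_i(G)=0$ otherwise. Set $w_i(G)=0$ where it has not been defined. We have shown that

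$$
\|\zeta\|^2-2\zeta^TG\xi+\tau_G-\sum_ip_i(\xi)q_i(G)\|L_i\zeta-w_i(G)\|^2
$$

is nonnegative and independent of $\zeta$. Comparing coefficients gives (13)–(15). □

### 3.2. An entropy estimate

Identity (13) defines a random index that carries little information about $(\xi,G)$. We show that such an index cannot also reproduce $G\xi$ as in (14) and (15), unless $\alpha$ is large. The estimate is related to the anticoncentration of inner products between large sets proved by Chakrabarti and Regev [14].

We use the Hanson–Wright inequality [24] in exponential form. Suppose $x$ has independent symmetric coordinates with $\mathbf Ex_j^2=1$ and $\mathbf Ee^{\theta x_j}\le e^{\theta^2/2}$ for all real $\theta$. Then there is an absolute constant $\eta>0$ such that, for all symmetric $H$ with $\|H\|\le1$,

$$
\log\mathbf E\exp\big(\eta(x^THx-\mathbf{Tr}H)\big)\le\frac\eta2\|H\|_F^2 .\tag{18}
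$$

For uniformly distributed $\xi$ and $G$, this applies to $x=\xi$, and to $x=G^Tv$ for every unit vector $v$.

**Lemma 10.** *Conditions (13)–(15) imply $\nu\le C\alpha^2\log(N+1)$.*

*Proof.* Discard the indices for which $L_i$, $p_i$ or $q_i$ vanishes identically. Let $\xi$ and $G$ be independent and uniform. Given $(\xi,G)$, draw $i$ with probability

$$p_i(\xi)q_i(G)\|L_i\|_F^2/\nu.$$

These probabilities sum to one by (13). Because of their product form, $\xi$ and $G$ remain independent given $i$.

Write $\mathbf E_i$ for expectation given $i$, and define

$$
\bar\xi_i=\mathbf E_i\xi,\qquad S_i=\mathbf E_i\xi\xi^T,\qquad B_i=\mathbf E_i\big[G^TL_i^TL_iG\big]/\|L_i\|_F^2\succeq0 .
$$

Let $K_i$ be the relative entropy of the law of $(\xi,G)$ given $i$ with respect to the uniform law. Its mean is a mutual information, so $\mathbf EK_i\le\log(N+1)$. We bound

$$X=\mathbf E\big[\bar\xi_i^TB_i\bar\xi_i\big]$$

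from both sides.

*Lower bound.* By (14) and the independence of $\xi$ and $G$,

$$
\nu^2=\mathbf E\|G\xi\|^2=\mathbf E\sum_ip_iq_i\,w_i^TL_iG\xi=\mathbf E\sum_ip_iq_i\,w_i^TL_iG\bar\xi_i .
$$

The Cauchy–Schwarz inequality and (15) give $\nu^4\le(\mathbf E\tau_G)\,\nu X$. Since $\mathbf E\|G\|^2\le C\nu$ [28, Section 4.4], we obtain

$$X\ge\nu/(C\alpha^2).\tag{19}$$

*Upper bound.* Apply (13) to the vector $G\xi$ and to the columns of $G$. This gives

$$
\mathbf E\,\mathbf{Tr}(B_iS_i)=\mathbf E\|G\xi\|^2/\nu=\nu,\qquad\mathbf E\,\mathbf{Tr}B_i=\mathbf E\|G\|_F^2/\nu=\nu .
$$

Hence

$$X=\mathbf E\,\mathbf{Tr}(B_i\Delta_i),\qquad\text{where }\ \Delta_i=I-S_i+\bar\xi_i\bar\xi_i^T\preceq I.$$

Fix $i$ and drop it from the notation. The entropy inequality states that $\mathbf E_i\Phi\le K+\log\mathbf Ee^\Phi$ for every function $\Phi$ of $(\xi,G)$. With $\Phi=\bar\xi^T\xi$, it gives $\|\bar\xi\|^2\le2K$.

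The matrix $L^TL/\|L\|_F^2$ is a convex combination of matrices $vv^T$ with $\|v\|=1$. The entropy inequality and (18) therefore give, for all symmetric $H$ with $\|H\|\le1$,

$$
\max\big\{|\mathbf{Tr}H(S-I)|,\ |\mathbf{Tr}H(B-I)|\big\}\le K/\eta+\tfrac12\|H\|_F^2 .\tag{20}
$$

Let $H$ be obtained from $\Delta$ by raising every eigenvalue below $-1$ to $-1$, and let $Z=H-\Delta\succeq0$. Then $\|H\|\le1$, and by (20),

$$
\|H\|_F^2+\mathbf{Tr}Z=\mathbf{Tr}(H\Delta)=\bar\xi^TH\bar\xi-\mathbf{Tr}H(S-I)\le2K+K/\eta+\tfrac12\|H\|_F^2 .
$$

Thus

$$\tfrac12\|H\|_F^2+\mathbf{Tr}Z\le(2+1/\eta)K.$$

Since $\mathbf{Tr}S=\nu$, we have $\mathbf{Tr}\Delta=\|\bar\xi\|^2\le2K$. Using (20) again, together with $\mathbf{Tr}(BZ)\ge0$,

$$
\begin{aligned}
\mathbf{Tr}(B\Delta)&=\mathbf{Tr}\Delta+\mathbf{Tr}H(B-I)-\mathbf{Tr}(BZ)+\mathbf{Tr}Z\\
&\le2K+K/\eta+\tfrac12\|H\|_F^2+\mathbf{Tr}Z\ \le\ (4+2/\eta)K .
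\end{aligned}
$$

Averaging over $i$ gives $X\le C\log(N+1)$. Together with (19), this proves the lemma. □

Lemmas 9 and 10 prove Theorem 1(a).

*Remark 2.* The proof uses only data with $f=0$. The lower bound therefore holds even if $q$ and $\gamma$ are known exactly. It also holds for the robust least squares constraint $\|b+Au\|\le t'$, since adding the single cone constraint $(t')^2\le t$ converts an approximation of that constraint into one of the quadratic form.

## 4. Applications

In this section we take $m\ge k$. For smaller $m$, the value of $d$ is replaced by $\min\{d,m\}$. The notation $\asymp$ denotes equality up to constant factors.

### 4.1. Ellipsoidal uncertainty

For an ellipsoid, $d=k$. In this case Theorem 1(a) is sharp, and it is attained by a list of scenarios.

Take $\mathcal U$ to be the unit ball, and split the coordinates into $\lceil k/j\rceil$ blocks of size at most $j$. In each block, choose a $1/2$-net of the unit sphere with at most $5^j$ points. Multiply all these points by $2\lceil k/j\rceil^{1/2}$. Their convex hull contains $\mathcal U$, so imposing the constraint at each of them is safe, with tightness factor $2\lceil k/j\rceil^{1/2}$.

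Hence, for $N\ge25k^2$, the best tightness factor with $N$ cones is

$$\alpha\asymp1+\sqrt{k/\log N}.$$

For general parametrizations, replacing the semidefinite constraint of [5] by an SOCP at constant loss thus requires exponentially many cones, however large their dimensions may be.

### 4.2. Norm-constrained uncertainty

Let $\mathcal U$ be the unit ball of the $\mathcal L_p$ norm, where $p$ is a fixed rational number or $\infty$. Such a ball has a conic representation of polynomial size [1]. By polarity and the results of [19] on Euclidean sections,

$$
d\asymp\begin{cases}k,&2\le p\le\infty,\\ k^{2-2/p},&1<p<2,\\ \log(k+1),&p=1,\end{cases}
$$

with constants depending on $p$.

For $1<p<2$, the best polynomial-size SOCP therefore has tightness factor $k^{1-1/p}$, up to $O(\sqrt{\log k})$. For any fixed tightness factor above one, $\exp(\Omega(k^{2-2/p}))$ cones are necessary and $\exp(O(k^{2-2/p}\log^2k))$ suffice. The same exponent appears in the subexponential algorithm of [3] for hypercontractive norms.

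In this range, cones do much better than scenarios. Suppose the convex hull of $M$ scenarios lies between $\mathcal U$ and $\alpha\,\mathcal U$. By Maurey's lemma [23], the averages of $O(\alpha^{p/(p-1)})$ scenarios form a $1/2$-net of $\mathcal U$ in the $\mathcal L_p$ norm. Such a net has at least $2^k$ points. So $M=\exp(\Omega(k))$ for fixed $\alpha$.

### 4.3. Budgeted and combinatorial uncertainty

A polytope that lies between a $j$-dimensional ball and its double has at least $e^{j/C}$ vertices. Hence $d\le C\log M$ whenever $\mathcal U$ has $M$ vertices.

Consider the budgeted set of Bertsimas and Sim [8],

$$\mathcal U=\{u:\ \|u\|_\infty\le1,\ \|u\|_1\le\Gamma\},$$

with integer $1\le\Gamma\le k$. It has $2^\Gamma\binom k\Gamma$ vertices, radius $\sqrt\Gamma$, and Gaussian width of order $\Gamma\sqrt{\log(ek/\Gamma)}$. The vertex count and Milman's theorem give

$$d\asymp\Gamma\log(ek/\Gamma).$$

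So the best polynomial-size SOCP has tightness factor $\sqrt\Gamma$, up to logarithmic factors.

Next, let $\mathcal U$ be the convex hull of $S\cup(-S)$, where $S\subseteq\{0,1\}^k$ spans $\mathbf R^k$. By the Sauer–Shelah lemma, $S$ shatters a set of $j\ge\log|S|/\log(k+1)$ coordinates. The projection of $\mathcal U$ on these coordinates lies between $[-\frac12,\frac12]^j$ and $[-1,1]^j$, so Milman's theorem gives $d\ge j/C$. Every safe approximation therefore satisfies

$$
\log(N+1)\ \ge\ \frac{\log|S|}{C\alpha^2\log(k+1)} .
$$

Listing the vertices gives an exact formulation with $2|S|$ cones. For every such set and every fixed tightness factor, this is optimal up to a logarithmic factor in the exponent.

## 5. Conclusion

The three classes of Goldfarb and Iyengar [20] show that special parametrizations can keep a robust QCP an SOCP. Theorem 1 shows what the shape of a symmetric, conic representable perturbation set can guarantee by itself. Up to logarithmic factors, its Dvoretzky dimension determines both the conservativeness of the best compact SOCP and the logarithm of the size of an accurate one. The formulations (8) and (9) attain these bounds. They are built from the description of $\mathcal U$, and $d$ need not be known in order to write them down.

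The theorem concerns second-order cones only. Semidefinite constraints handle ellipsoids exactly, and the polynomial-time approximability of quadratic maximization is related to other invariants of the set [10].

Two questions remain open. The first is whether the logarithmic gap between the upper and lower bounds can be closed for every $\mathcal U$, as it can for ellipsoids. The second is what replaces $d$ for sets that are not centrally symmetric, where Lemma 2 no longer applies.
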